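# Full Conformal Ridge Regression: Training-Conditional Coverage without Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Full conformal prediction turns any symmetric regression algorithm into prediction sets that are valid on average over training sets. Coverage given the observed training set can be much lower, and existing guarantees rely on algorithmic stability or on a model for the data. We show that kernel ridge regression needs neither. If the kernel is bounded by $\kappa$ times the ridge penalty and $\log(3+\kappa)=o(\sqrt n)$, the unmodified full conformal sets have asymptotic training-conditional coverage at all but a vanishing fraction of sample sizes. Our finite-sample bound is uniform over distributions, kernels, dimensions and coverage levels. It allows discrete labels and labels without moments. For signed residuals, the threshold $\sqrt n$ is optimal up to a logarithmic factor. We also show that exceptional sample sizes exist and that the corresponding statement for the Lasso is false. The same argument gives distribution-free consistency, at most sample sizes, of the leave-one-out error of kernel ridge classification.

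## 1 Introduction

Conformal prediction (Vovk et al., 2005) uses an i.i.d. sample $S=\{(X_i,Y_i)\}_{i\in[n]}$ to construct a set $\mathcal C_\alpha(X_{n+1})$ that contains a new label with probability at least $1-\alpha$. This probability averages over $S$. A user who collects one dataset and then makes many predictions needs *training-conditional coverage*: with high probability over $S$,

$$
\mathbb P\big[Y_{n+1}\notin\mathcal C_\alpha(X_{n+1})\mid S\big]\le\alpha+o(1). \tag{1}
$$

Split conformal prediction satisfies (1) for every algorithm and distribution (Vovk, 2012), at the cost of withholding data from training. Full conformal prediction trains on all the data, but Bian and Barber (2023) showed that it can violate (1). For a specially constructed algorithm, about an $\alpha$ fraction of training sets have almost no coverage. This leaves the question of whether the algorithms in actual use satisfy (1) for every distribution.

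The basic case is kernel ridge regression, whose full conformal sets can be computed exactly (Nouretdinov et al., 2001). One existing approach assumes stability and either enlarges the sets or requires a bounded density (Liang and Barber, 2025; Pournaderi and Xiang, 2024). Another analyzes a high-dimensional model for the data (Gibbs and Candès, 2025). Neither covers arbitrary distributions. The obstacle is that conformal prediction depends on the *ranks* of residuals. When residuals are nearly tied, an arbitrarily small change in the fit can reorder all of them.

We prove (1) for kernel ridge regression at all but a vanishing fraction of sample sizes. The only parameter in our bound is the logarithm of the ratio between the kernel and the penalty. Our results are the following.

1. We give a training-conditional guarantee for the unmodified full conformal sets, with no assumption on dimension, moments, continuity or stability. For a bounded kernel, the penalty can be as small as $e^{-o(\sqrt n)}$.
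2. We prove the same bound for the leave-one-out estimate of classification error, without a margin condition.
3. We show that coverage can fail throughout a range of sample sizes with penalty $e^{-O(\sqrt n\log n)}$, and at particular sample sizes with a polynomially small penalty. For the Lasso it can fail at any penalty.

### 1.1 Related Work

Nouretdinov et al. (2001) introduced conformalized ridge regression, and Burnaev and Vovk (2014) studied the efficiency of its signed-residual version in a Gaussian model. The work closest to ours is that of Liang and Barber (2025), on stable algorithms, and Gibbs and Candès (2025), on $\ell_2$-regularized regression with dimension proportional to sample size. Steinberger and Leeb (2023) give conditional guarantees for leave-one-out intervals under stability.

Distribution-free analysis of leave-one-out estimates goes back to Rogers and Wagner (1978) and Devroye and Wagner (1979), who treated local and potential function rules. Like them, we begin with a variance calculation involving two sample points. For regularized kernel classifiers, Bousquet and Elisseeff (2002) work with a margin surrogate of the classification error. Patil et al. (2022) study leave-one-out functionals of ridge regression under random matrix assumptions.

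Our proof adapts two further ideas. One is the information gain bound for Gaussian processes (Srinivas et al., 2010). The other is the Cauchy–Schwarz proof that a monotone Boolean function of $n$ variables has total influence at most $\sqrt n$ (see O'Donnell, 2014).

## 2 Preliminaries

Data points $z=(x_z,y_z)$ are drawn from a distribution $P$ on $\mathcal X\times\mathbb R$. Datasets are multisets, and $T+z$ and $T-z$ denote adding and removing one copy of $z$. We write $\lesssim$ for inequality up to an absolute constant.

Let $k$ be a measurable positive semidefinite kernel with reproducing kernel Hilbert space $\mathcal H$, and let $\lambda>0$. The ridge fit and its residuals are

$$
f_T=\arg\min_{f\in\mathcal H}\sum_{z\in T}(y_z-f(x_z))^2+\lambda\|f\|_{\mathcal H}^2,
\qquad R_z(T)=y_z-f_T(x_z).
$$

**Definition 2.1 (Excess miscoverage).** Let $\operatorname{mis}(\alpha,S)$ be the left side of (1). Define

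$$
\Delta(S)=\sup_{0<\alpha<1}\big(\operatorname{mis}(\alpha,S)-\alpha\big)_+ .
$$

We write $\Delta_n$ for its value on $n$ i.i.d. points.

The proofs use a *Poisson sample* $S$, consisting of $N\sim\mathrm{Poisson}(\mu)$ i.i.d. points. The letters $a,b,c$ denote further independent draws from $P$. For functions $F(S)$ and $h(z,S)$, set

$$
D_bF(S)=F(S+b)-F(S),\qquad
\delta(h)=\sum_{z\in S}h(z,S-z)-\mu\,\mathbb E_a h(a,S).
$$

Thus $\delta(h)$ is the difference between a leave-one-out sum and its population counterpart.

**Lemma 2.2.** For bounded measurable $F$ and $h$,

$$
\mathbb E[F\delta(h)]=\mu\,\mathbb E[h(b,S)D_bF(S)], \tag{2}
$$

$$
\mathbb E[\delta(h)^2]=\mu\,\mathbb E[h(a,S)^2]+\mu^2\,\mathbb E[D_bh(a,S)\,D_ah(b,S)]. \tag{3}
$$

These standard identities follow by expanding the left sides and applying the Mecke formula $\mathbb E\sum_{z\in S}g(z,S-z)=\mu\,\mathbb Eg(a,S)$ once or twice (Last and Penrose, 2017, Chapter 4).

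## 3 Training-Conditional Coverage of Ridge Regression

Fix one of the scores $s(r)=|r|$, $s(r)=r$ or $s(r)=-r$. Algorithm 1 is the usual full conformal procedure. Intersecting the sets for the two signed scores at level $\alpha/2$ gives the equal-tailed version. The proofs for this section are in Appendix A.

> **Algorithm 1: Full Conformal Kernel Ridge Regression**
>
> **Input:** a dataset $S$ of size $n$, a covariate $x$, and a level $\alpha$
>
> For each candidate $a=(x,y)$, fit $f_{S+a}$ and compute
> $$V(a,S)=\#\{l\in S:\ s(R_l(S+a))<s(R_a(S+a))\}.$$
>
> **Return:** $\mathcal C_\alpha(x)=\{y:V((x,y),S)<(1-\alpha)(n+1)\}$

**Theorem 3.1.** Suppose that $k(X,X)\le\kappa\lambda$ almost surely, and let $L=\log(3+\kappa)$. There is an absolute constant $C$ such that, for all positive integers $M,H$ with $\sqrt M\le H\le M$,

$$
\frac1H\sum_{n=M}^{M+H}\mathbb E[\Delta_n^3]\le C\Big(\frac{L^2}{H}\Big)^{1/5}.
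$$

If the scores are almost surely distinct, the same bound holds with $\sup_\alpha|\operatorname{mis}(\alpha,S)-\alpha|$ in place of $\Delta(S)$.

We outline the argument. By (3), it suffices to show that two new points rarely both change each other's rank. We order the two points by their standardized residuals and consider the larger one.

If few points have residuals of a similar magnitude, the smaller point cannot move its rank much. If many do, we show that the larger point rarely moves any given linear functional of the fit across a threshold. It then cannot move the rank of the smaller point. In either case, one of the two influences is small.

Markov's inequality converts the theorem into the form (1).

**Corollary 3.2.** In the setting of Theorem 3.1, let $\epsilon=(L^2/H)^{1/25}$. For all but $C\epsilon H$ integers $n\in[M,M+H]$, with probability at least $1-\epsilon$,

$$
\operatorname{mis}(\alpha,S)\le\alpha+\epsilon\quad\text{for every }\alpha\in(0,1).
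$$

Taking $H=M$ gives $\epsilon\to0$ whenever $L=o(\sqrt M)$.

### 3.1 Applications

**Unbounded Covariates.** Since the dependence on $\kappa$ is logarithmic, truncation is inexpensive. The next result includes ordinary ridge regression in any dimension, where $k(X,X)=\|X\|^2$.

**Corollary 3.3.** Theorem 3.1 holds without the bound on the kernel if $L$ is replaced by $\log\big(3+M^2\,\mathbb E[k(X,X)]/\lambda\big)$.

**A Prescribed Sample Size.** Given $n\ge6$ points, draw $J$ uniformly from $\{0,\dots,\lceil\sqrt n\rceil\}$ and discard the last $J$ points. Theorem 3.1 with $H=\lceil\sqrt n\rceil$ and $M=n-H$ gives $\mathbb E[\Delta^3]\lesssim(L^2/\sqrt n)^{1/5}$ for every such $n$.

**Leave-One-Out Classification Error.** For labels in $\{-1,1\}$, define

$$
\operatorname{err}(S)=\mathbb P[Yf_S(X)\le0\mid S],\qquad
\operatorname{loo}(S)=\frac1{|S|}\sum_{z\in S}\mathbb 1\{y_zf_{S-z}(x_z)\le0\}.
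$$

**Theorem 3.4.** Under the assumptions of Theorem 3.1, with $S_n$ an i.i.d. sample of size $n$,

$$
\frac1H\sum_{n=M}^{M+H}\mathbb E\big[(\operatorname{loo}(S_n)-\operatorname{err}(S_n))^2\big]\le C\Big(\frac{L^2}{H}\Big)^{1/5}.
$$

## 4 Limits of the Guarantee

This section examines the condition on $L$, the average over sample sizes, and the choice of estimator. Throughout, $\alpha$ is fixed and the sample size tends to infinity. The proofs are in Appendix B.

First, the condition $L=o(\sqrt M)$ is sharp up to a logarithmic factor.

**Theorem 4.1.** Let $\alpha<1/2$, $s(r)=r$ and $\lambda=1$. For every large $M$ there is a distribution for which the linear kernel has $L=O(\sqrt M\log M)$ and, uniformly over $n\in[M,2M]$,

$$
\mathbb E\big(\operatorname{mis}(\alpha,S_n)-\alpha\big)_+\ge\alpha/2-o(1).
$$

Second, exceptional sample sizes occur even when $L=O(\log n)$. The example is the regime of dimension equal to sample size, which Bian and Barber (2023) examined numerically.

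**Theorem 4.2.** Let $X\sim\mathcal N(0,I_n)$ and $Y\sim\mathcal N(0,1)$ be independent. For the linear kernel, $\lambda=n^{-10}$ and $s(r)=|r|$,

$$
\liminf_{n\to\infty}\mathbb E\big(\operatorname{mis}(\alpha,S_n)-\alpha\big)_+>0.
$$

Finally, convexity of the training objective does not suffice. The Lasso attains the worst case of Bian and Barber (2023).

**Theorem 4.3.** In Algorithm 1, use $s(r)=|r|$ and replace the ridge fit by a minimizer of $\frac12\sum_z(y_z-x_z^\top\beta)^2+\lambda\|\beta\|_1$. For every $\lambda>0$ and large $M$, there is a distribution with $Y=1$ and $\|X\|_\infty\le2\lambda/M$ such that, uniformly over $n\in[M,2M]$,

$$
\mathbb P\big[\operatorname{mis}(\alpha,S_n)\ge1-o(1)\big]\ge\alpha-o(1).
$$

This last construction uses exponentially many features.

## References

- M. Bian and R. F. Barber. Training-conditional coverage for distribution-free predictive inference. *Electronic Journal of Statistics*, 2023.
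- O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2002.
- E. Burnaev and V. Vovk. Efficiency of conformalized ridge regression. *COLT*, 2014.
- L. Devroye and T. Wagner. Distribution-free performance bounds for potential function rules. *IEEE Transactions on Information Theory*, 1979.
- A. Edelman. Eigenvalues and condition numbers of random matrices. *SIAM Journal on Matrix Analysis and Applications*, 1988.
- I. Gibbs and E. J. Candès. Characterizing the training-conditional coverage of full conformal inference in high dimensions. Preprint, 2025.
- G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.
- R. Liang and R. F. Barber. Algorithmic stability implies training-conditional coverage for distribution-free prediction methods. *Annals of Statistics*, 2025.
- I. Nouretdinov, T. Melluish, and V. Vovk. Ridge regression confidence machine. *ICML*, 2001.
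- R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- P. Patil, A. Rinaldo, and R. Tibshirani. Estimating functionals of the out-of-sample error distribution in high-dimensional ridge regression. *AISTATS*, 2022.
- M. Pournaderi and Y. Xiang. Training-conditional coverage bounds for uniformly stable learning algorithms. Preprint, 2024.
- W. H. Rogers and T. J. Wagner. A finite sample distribution-free performance bound for local discrimination rules. *Annals of Statistics*, 1978.
- N. Srinivas, A. Krause, S. Kakade, and M. Seeger. Gaussian process optimization in the bandit setting: no regret and experimental design. *ICML*, 2010.
- L. Steinberger and H. Leeb. Conditional predictive inference for stable algorithms. *Annals of Statistics*, 2023.
- V. Vovk. Conditional validity of inductive conformal predictors. *ACML*, 2012.
- V. Vovk, A. Gammerman, and G. Shafer. *Algorithmic Learning in a Random World*. Springer, 2005.

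## A Proofs and Remarks from Section 3

### A.1 Proofs from Section 3

**Updates.** Let $u_z=k(x_z,\cdot)/\sqrt\lambda$ and

$$
\Sigma_T=\Big(I+\sum_{z\in T}u_z\otimes u_z\Big)^{-1},\qquad
\theta_T=\Sigma_T\sum_{z\in T}y_zu_z,
$$

so that $f_T(x_z)=\langle u_z,\theta_T\rangle$. For a fixed $v\in\mathcal H$, define the following functions of $T$:

$$
\sigma_b^2=1+\langle u_b,\Sigma_Tu_b\rangle,\qquad
e_b=\frac{R_b(T)}{\sigma_b},\qquad
A_b=\frac{\langle v,\Sigma_Tu_b\rangle}{\sigma_b},\qquad
\rho_{bc}=\frac{\langle u_b,\Sigma_Tu_c\rangle}{\sigma_b\sigma_c}.
$$

We have $|\rho_{bc}|<1$ and $1\le\sigma_b\le\bar\kappa:=\sqrt{1+\kappa}$. The Sherman–Morrison formula gives the following identities, whose right sides are evaluated at $T$:

$$
\langle v,\theta_{T+b}-\theta_T\rangle=A_be_b,\qquad
R_b(T+b)=\frac{e_b}{\sigma_b},\qquad
\sigma_c^2(T+b)=\sigma_c^2(1-\rho_{bc}^2), \tag{4}
$$

$$
e_c(T+b)=\frac{e_c-\rho_{bc}e_b}{\sqrt{1-\rho_{bc}^2}},\qquad
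A_c(T+b)=\frac{A_c-\rho_{bc}A_b}{\sqrt{1-\rho_{bc}^2}}. \tag{5}
$$

Two consequences of (5) are

$$
|A_c|\le|A_b|\ \Longrightarrow\ \operatorname{sgn}A_b(T+c)=\operatorname{sgn}A_b(T), \tag{6}
$$

$$
|e_c|\le|e_b|,\ e_b\ne0,\ |\rho_{bc}|\le0.1\ \Longrightarrow\ 0.9\le\frac{e_b(T+c)}{e_b(T)}\le1.11. \tag{7}
$$

**Lemma A.1.** Let $r_n=\mathbb E[\rho_{bc}(S_n)^2]$. Then $\sum_{n\ge0}r_n\le L$.

*Proof.* By (4) and $t\le-\log(1-t)$,

$$
r_n\le\mathbb E\log\sigma_c^2(S_n)-\mathbb E\log\sigma_c^2(S_{n+1}).
$$

The sum telescopes, and $0\le\log\sigma_c^2\le L$. ∎

**Scales.** Let $\chi(t)=(1-|\log_2|t||)_+$, with $\chi(0)=0$. Fix a Lipschitz function $\omega:\mathbb R\to[0,1]$ that equals one on $1/4\le|t|\le4$ and vanishes outside $1/8<|t|<8$. For $j\in\mathbb Z$, put

$$
\chi_j(b,T)=\chi(2^{-j}e_b),\qquad I_j(b)=\mathbb 1\{2^{j-2}\le|e_b|\le2^{j+2}\},
$$

$$
w_j(T)=\big(\mathbb E_c\,\omega(2^{-j}e_c)^2\big)^{1/2},\qquad
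\zeta_b(T)=\big(\mathbb E_c\rho_{bc}^2\big)^{1/2}.
$$

These satisfy

$$
\sum_j\chi_j\le1,\qquad\sum_jI_j\le5,\qquad\sum_jw_j^2\le6,\qquad
\mathbb E_c\chi_j(c,T)\le\mathbb E_cI_j(c)\le w_j^2. \tag{8}
$$

Call $j$ *active* for $(b,c,T)$ if $\chi_j(b,T)+\chi_j(b,T+c)>0$ and $\chi_j(c,T)+\chi_j(c,T+b)>0$. At most four indices are active.

**Lemma A.2.**

(i) If $|e_b(T)|\le2^{j+2}$ and $g\in\{\chi,\operatorname{sgn}\cdot\chi,\omega\}$, then $|D_b\,g(2^{-j}e_c)|\lesssim|\rho_{bc}|$ for every $c$. Consequently, $|D_bw_j|\lesssim\zeta_b$.

(ii) If $j$ is active and $|\rho_{bc}|\le0.1$, then $I_j(b)=I_j(c)=1$.

*Proof.* (i) The claim is immediate if $|\rho_{bc}|>1/2$, so suppose otherwise. If $|e_c|\ge10\cdot2^j$, both values of $g$ vanish by (5). In the remaining case, (5) changes the argument of $g$ by $O(|\rho_{bc}|)$. The bound on $w_j$ follows from the triangle inequality in $L^2(P)$.

(ii) Suppose $|e_b|\ge|e_c|$. Activity and (7) give $|e_b|\le2.3\cdot2^j$. Either $|e_c(T)|>2^{j-1}$ or $|e_c(T+b)|>2^{j-1}$. In the second case, (5) gives $|e_c(T)|\ge(0.49-0.23)2^j\ge2^{j-2}$. ∎

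Fix $\xi>0$. When $e_b(T)\ne0$, the *scale* of $b$ is the integer $j$ nearest to $\log_2|e_b(T)|$, with ties rounded up. Thus $\chi_j(b,T)\ge1/2$. Such a point is *crowded* for $T$ if $w_j(T)\ge\xi$, and *isolated* otherwise.

**Lemma A.3.** Fix a dataset $T_0$, a vector $v\in\mathcal H$ and $\tau\in\mathbb R$. Let $T=T_0+S$, where $S$ is a Poisson sample, and put

$$
F(T)=\mathbb 1\{\langle v,\theta_T\rangle>\tau\},\qquad
\eta_0^2=\mu^{-1}+\mathbb E\rho_{bc}(T)^2 .
$$

Then

$$
\mathbb P[b\text{ is crowded for }T,\ D_bF\ne0]\lesssim\sqrt{\eta_0/\xi}.
$$

*Proof.* We may assume $\eta_0\le\xi$. Define

$$
\gamma_j(T)=(\xi+w_j(T))^{-1/2},\qquad
h_j(b,T)=\operatorname{sgn}(A_be_b)\,\chi_j(b,T)\,\gamma_j(T),
$$

and regard these as functions of $S$. We first show that

$$
\sum_j\mathbb E\,\delta(h_j)^2\lesssim\mu^2\eta_0. \tag{9}
$$

Summed over $j$, the first term of (3) is at most $\mu/\xi\le\mu^2\eta_0$. For the second term, let

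$$
\Pi_j=|D_ch_j(b,T)|\,|D_bh_j(c,T)|.
$$

This vanishes unless $j$ is active, and it never exceeds $4/\xi$. The event $|\rho_{bc}|>0.1$ therefore contributes $O(\eta_0^2/\xi)=O(\eta_0)$ to $\mathbb E\sum_j\Pi_j$.

Now let $|\rho_{bc}|\le0.1$ and let $j$ be active, so $I_j(b)=I_j(c)=1$. By symmetry, at the cost of a factor of two, we may assume $|A_c|\le|A_b|$. By (6), adding $c$ leaves $\operatorname{sgn}A_b$ unchanged.

Write $\gamma=\gamma_j(T)$ and $Z_c=1+\zeta_c/\xi$. Lemma A.2(i) gives

$$
\gamma_j(T+c)\le\gamma\sqrt{1+|D_cw_j|/\xi}\lesssim\gamma\sqrt{Z_c},
$$

$$
|D_c\gamma_j|\le|D_cw_j|\,\gamma^2\gamma_j(T+c)\lesssim\zeta_c\gamma^3\sqrt{Z_c}.
$$

The same bounds hold for $b$. Hence

$$
|D_ch_j(b,T)|\lesssim|\rho_{bc}|\gamma+\zeta_c\gamma^3\sqrt{Z_c},\qquad
|D_bh_j(c,T)|\lesssim\gamma\sqrt{Z_b},
$$

and so

$$
\Pi_j\lesssim I_j(b)I_j(c)\Big[\gamma^2|\rho_{bc}|Z_b+\gamma^4\Big(\zeta_c+\frac{\zeta_b^2+\zeta_c^2}{\xi}\Big)\Big].
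$$

In the first term, integrate over $c$, using $\mathbb E_c[I_j(c)|\rho_{bc}|]\le w_j\zeta_b$ and $\gamma^2w_j\le1$. In each remaining term, one of $b,c$ appears only through $I_j$. Integrate over that point and use $\gamma^4w_j^2\le1$. Summing over $j$ by (8) yields

$$
\mathbb E\sum_j\Pi_j\lesssim\eta_0+\mathbb E[\zeta_b+\zeta_b^2/\xi]\lesssim\eta_0,
$$

which proves (9).

By (4), a nonzero $D_bF$ has the sign of $A_be_b$. Therefore $h_jD_bF=\chi_j\gamma_j|D_bF|\ge0$. If $b$ is crowded and has scale $j$, then $w_j\chi_j\gamma_j\ge\sqrt{\xi/8}$. Also,

$$
w_jD_bF=D_b(w_jF)-F(T+b)D_bw_j .
$$

Using (2), and then Cauchy–Schwarz, (8), (9) and Lemma A.2(i), we obtain

$$
\begin{aligned}
\sqrt{\xi/8}\ \mathbb P[b\text{ crowded},\,D_bF\ne0]
&\le\sum_j\mathbb E[w_jh_jD_bF]\\
&\le\frac1\mu\sum_j\mathbb E[w_j|\delta(h_j)|]+\sum_j\mathbb E[|h_j|\,|D_bw_j|]\\
&\lesssim\sqrt{\eta_0}+\eta_0/\sqrt\xi\ \lesssim\ \sqrt{\eta_0}.\qquad\blacksquare
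\end{aligned}
$$

For the rest of this section, let $\mu\ge1$ and set

$$
\eta^2=\mu^{-1}+\mathbb E[r_N+r_{N+1}+r_{N+2}],\qquad
\varepsilon=(L\eta^2)^{1/5},\qquad \xi=\sqrt{\varepsilon/L}.
$$

With these choices,

$$
L\xi^2=\varepsilon,\qquad \eta/\xi=\varepsilon^2,\qquad
\sqrt L\,\eta=\varepsilon^{5/2},\qquad \mu^{-1}\le\varepsilon^5. \tag{10}
$$

Each bound of order $\varepsilon$ below is trivial when $\varepsilon>1$, so we assume $\varepsilon\le1$ in its proof.

**Lemma A.4.** Let $W_{ab}=|D_bV(a,S)|/\mu$. Then $\mathbb E\min\{W_{ab},W_{ba}\}\lesssim\varepsilon$.

*Proof.* By symmetry, it suffices to consider $|e_a(S)|\le|e_b(S)|$. If $e_b(S)=0$, adding either or both points leaves the fit unchanged, and $W_{ab}\le1/\mu$. Assume $e_b(S)\ne0$.

We may also assume that

$$
|\rho_{ab}(S)|\le0.1,\qquad
\max\{\zeta_a(S),\zeta_b(S),\zeta_b(S+a)\}\le c_0\xi, \tag{11}
$$

for a small absolute constant $c_0$. Indeed, (11) fails with probability $O(\eta^2+\eta^2/\xi^2)=O(\varepsilon^4)$. Since $W_{ab}\le(N+1)/\mu$, Cauchy–Schwarz bounds the contribution of this event by $O(\varepsilon^2)$.

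*Case 1: $b$ is crowded for $S+a$.* We bound $W_{ab}$. The quantity $|D_bV(a,S)|$ is at most one plus the number of $l\in S$ whose comparison with $a$ changes when $b$ is added. By the Mecke formula, the contribution of this case is at most

$$
\frac1\mu+\mathbb P[b\text{ is crowded for }S+a+l\text{ and changes the comparison of }a,l],
$$

where $l$ is now an independent draw.

Condition on $a$ and $l$. For each of our scores, their comparison is determined by the four indicators $\mathbb 1\{\pm R_a\pm R_l>0\}$. Each has the form required by Lemma A.3, with $T_0=\{a,l\}$. Since $\mathbb E\eta_0^2\le\eta^2$, that lemma and Jensen's inequality bound the probability by $O(\sqrt{\eta/\xi})=O(\varepsilon)$.

*Case 2: $b$ is isolated for $S+a$.* We bound $W_{ba}$. Call an ordered pair $(i,l)$ of distinct members of a dataset $U$ *marked* if, for some $j$,

$$
\chi_j(i,U-i)\ge\tfrac14,\qquad w_j(U)\le2\xi,\qquad
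\frac1{2\bar\kappa}\le2^{-j}|R_l(U)|\le4. \tag{12}
$$

Let $U_1=S+b$ and $U_2=S+a+b$. We claim that if the comparison of $b$ with $l\in S$ differs between these datasets, then $(b,l)$ is marked in one of them.

Let $j$ be the scale of $b$ for $S+a$, and let $t=|e_b(S)|$. By (7), $0.63\le2^{-j}t\le1.6$. The first condition in (12) thus holds in both datasets. So does the second: we have $w_j(S+a)<\xi$, and Lemma A.2(i) and (11) bound the change in $w_j$ by $O(c_0\xi)$ along each of the steps

$$
S+a\to U_2,\qquad S+a\to S,\qquad S\to U_1.
$$

It remains to check the third condition. By (4) and (7), $R_b(U_1)$ and $R_b(U_2)$ have the same sign, and their magnitudes lie in $[0.9t/\bar\kappa,\,1.11t]$. Because $l\in U_1$, we have $\langle u_l,\Sigma_{U_1}u_l\rangle\le1$. Applying (4) with $v=u_l$, followed by Cauchy–Schwarz and (5), gives

$$
|R_l(U_2)-R_l(U_1)|\le|e_a(U_1)|\le1.11t .
$$

Let $q=\max\{|R_l(U_1)|,|R_l(U_2)|\}$.

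- If $q<0.9t/\bar\kappa$, then $b$ has the larger absolute residual in both datasets and keeps its sign.
- If $q>2.22t$, then $l$ has the larger absolute residual in both datasets and keeps its sign.

In either situation the comparison is unchanged. A change therefore requires $0.9t/\bar\kappa\le q\le2.22t$, which gives the third condition in the dataset attaining $q$. This proves the claim.

Let $\Psi(U)$ count the marked pairs in $U$. By the claim and the Mecke formula, Case 2 contributes at most

$$
\mu^{-1}+\mu^{-2}\,\mathbb E\Psi(S)+\mu^{-3}\,\mathbb E[N\Psi(S)]. \tag{13}
$$

To bound this expression, put $\Theta^2=\sum_j\delta(\chi_j)^2$. Lemma A.2 gives

$$
\sum_j|D_c\chi_j(b,S)\,D_b\chi_j(c,S)|\lesssim\rho_{bc}^2
$$

when $|\rho_{bc}|\le0.1$. The same bound holds otherwise, because at most four indices are active. Hence $\mathbb E\Theta^2\lesssim\mu^2\eta^2$ by (3).

For each $l$, only $O(L)$ indices satisfy the third condition in (12). For an index satisfying the second condition, the number of $i$ satisfying the first is at most

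$$
4\sum_{i\in S}\chi_j(i,S-i)\le4\mu w_j^2+4|\delta(\chi_j)|\le16\mu\xi^2+4|\delta(\chi_j)|.
$$

Therefore $\Psi(S)\lesssim N(L\mu\xi^2+\sqrt L\,\Theta)$. Cauchy–Schwarz and $\mathbb EN^4\lesssim\mu^4$ bound (13) by $O(\mu^{-1}+L\xi^2+\sqrt L\eta)$. This is $O(\varepsilon)$ by (10). ∎

The next lemma returns to deterministic sample sizes.

**Lemma A.5.** Suppose that $a_n\ge0$ and $\mathbb Ea_N\lesssim\varepsilon$ for every $\mu\ge1$. Then, for $\sqrt M\le H\le M$,

$$
\frac1H\sum_{n=M}^{M+H}a_n\lesssim(L^2/H)^{1/5}.
$$

*Proof.* Let $p_n(\mu)=e^{-\mu}\mu^n/n!$. Since $\int_0^\infty p_n\,d\mu=1$, Lemma A.1 gives

$$
\int_M^{M+2H}\eta^2\,d\mu\le2+3L\le5L.
$$

By Jensen's inequality, $\int_M^{M+2H}\varepsilon\,d\mu\lesssim H(L^2/H)^{1/5}$.

For $n\in[M,M+H]$, the range of integration contains $[n,n+\sqrt{n/2}]$. On this interval, Stirling's formula gives $p_n\gtrsim n^{-1/2}$. Thus $\int_M^{M+2H}p_n\,d\mu\gtrsim1$, and integrating the hypothesis proves the lemma. ∎

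**Proof of Theorem 3.1.** Let $S$ be a Poisson sample. For integers $m\ge1$, put $h_m(a,S)=\mathbb 1\{V(a,S)\ge m\}$. Then $\sum_mh_m^2\le N$ and

$$
\sum_m|D_bh_m(a,S)\,D_ah_m(b,S)|\le\mu\min\{W_{ab},W_{ba}\}.
$$

By (3), Lemma A.4 and (10),

$$
\sum_m\mathbb E\,\delta(h_m)^2\lesssim\mu^3\varepsilon. \tag{14}
$$

For $1\le m\le N+1$, define

$$
d(m)=\mathbb E_ah_m(a,S)-1+\frac m{N+1},\qquad d_*=\max_md(m)_+ .
$$

Taking $m=\lceil(1-\alpha)(N+1)\rceil$ shows that $\Delta(S)\le d_*$. Moreover, $d(m)\le m/(N+1)$ and $d(m-i)\ge d(m)-i/(N+1)$. Summing to the left of a maximizer gives

$$
\sum_md(m)_+^2\ge(N+1)\int_0^{d_*}(d_*-t)^2\,dt=\frac{(N+1)d_*^3}3. \tag{15}
$$

At most $(N-m)_+$ members of $S$ have a score strictly above $m$ others. Hence

$$
d(m)\le\frac{|\delta(h_m)|+|N+1-\mu|+1}{\mu}. \tag{16}
$$

Combining (14)–(16) gives $\mathbb E[(N+1)\Delta(S)^3]\lesssim\mu\varepsilon+1$. Since $\mathbb P[N<\mu/2]\le4/\mu$, we conclude that $\mathbb E\Delta(S)^3\lesssim\varepsilon$. Lemma A.5 proves the first statement.

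Without ties, the count above equals $(N-m)_+$, so (16) also bounds $|d(m)|$. The argument for (15), applied to the right of a minimizer, controls negative deviations. Finally, $\sup_\alpha|\operatorname{mis}(\alpha,S)-\alpha|\le\max_m|d(m)|+1/(N+1)$. ∎

**Proof of Corollary 3.2.** Theorem 3.1 and Markov's inequality give $\sum_n\mathbb P[\Delta_n>\epsilon]\le CH\epsilon^2$. At most $CH\epsilon$ terms can exceed $\epsilon$. ∎

**Proof of Corollary 3.3.** Condition $P$ on $k(X,X)\le M^2\mathbb E[k(X,X)]$. This changes $P$ by at most $M^{-2}$ in total variation. It therefore changes $\mathbb E\Delta_n^3$ by $O(1/M)$ for $n\le2M$. Apply Theorem 3.1 to the conditioned distribution. ∎

**Proof of Theorem 3.4.** Let $S$ be a Poisson sample and set $\operatorname{loo}(\varnothing)=0$. Take

$$
h(a,S)=\mathbb 1\{y_af_S(x_a)\le0\}=\mathbb 1\{y_aR_a(S)\ge1\}.
$$

Then $|\operatorname{loo}(S)-\operatorname{err}(S)|\le(|\delta(h)|+|N-\mu|)/\mu$. By (3) and Lemma A.5, it suffices to prove that

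$$
\mathbb P[D_bh(a,S)\ne0,\ D_ah(b,S)\ne0]\lesssim\varepsilon .
$$

As before, we may restrict to $|e_a|\le|e_b|$ and $|\rho_{ab}|\le0.1$. Adding $a$ then changes $R_b$ by at most $0.1|R_b|$. If this changes $h(b,S)$, we must have $|R_b(S)|\in[1/2,2]$. The scale of $b$ thus lies in a fixed set of $O(L)$ integers.

By (8), the probability that $b$ is isolated with such a scale is $O(L\xi^2)=O(\varepsilon)$. For crowded $b$, condition on $a$ and apply Lemma A.3 with $T_0=\varnothing$, $v=y_au_a$ and $\tau=0$. This bounds the remaining probability by $O(\sqrt{\eta/\xi})=O(\varepsilon)$. ∎

### A.2 Comparison with Previous Results

In our normalization, the uniform stability bound for ridge regression (Bousquet and Elisseeff, 2002) requires bounded labels and vanishes only as $\kappa\to0$. Theorem 3.1 permits arbitrary labels and $\kappa=e^{o(\sqrt n)}$. Liang and Barber (2025) allow weaker notions of stability. They handle nearly tied scores by enlarging the sets or assuming a bounded density, and Lemma A.4 removes the need for either. When their assumptions hold, stability results can give better rates than ours and apply at a prescribed sample size.

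We do not claim that the exponent $1/5$ is optimal. We prove sharpness of the threshold on $L$ only for signed scores. We also leave open whether exceptional sample sizes can occur when $\kappa$ is bounded.

## B Proofs from Section 4

Below, "with high probability" means with probability $1-o(1)$. For a dataset with kernel matrix $K$ and label vector $y$, the ridge residual vector is $\lambda(\lambda I+K)^{-1}y$.

**Proof of Theorem 4.1.** We construct two kinds of points, *drivers* and *readers*, each with probability $1/2$. The parity of the number of drivers will determine which kind has the larger scores.

*Construction.* Let $G=2\lceil\sqrt M/2\rceil$, $m=2G$, $\nu=M^{-10}$ and $\Gamma=M^{C_1G}$, for a large absolute constant $C_1$. Define $p,q\in\mathbb R^m$ by

$$
p=(1,\dots,1),\qquad q=(-1,2,-2,2,\dots).
$$

Then $\sum_{i\le k}p_iq_i=(-1)^k$ for $1\le k\le m$.

The feature space has $G$ blocks of dimension $m$ and a final block of dimension one. Its inner product is given by the symmetric block tridiagonal matrix $J$ with identity diagonal blocks and

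$$
J_{g+1,g}=\nu pq^\top\quad(g<G),\qquad J_{G+1,G}=\nu q^\top .
$$

This matrix is positive definite, so multiplying features by $J^{1/2}$ gives the usual linear kernel.

A driver chooses $g\in[G]$ and $t\in[0,\nu]$ uniformly. Its feature is $\Gamma(1,t,\dots,t^{m-1})$ in block $g$. Its label is $\Gamma\sum_{i<m}t^i$ if $g=1$, and zero otherwise. A reader has the last basis vector as its feature and has label zero. Thus $\kappa\le2\Gamma^2$ and $L=O(\sqrt M\log M)$.

*Residuals.* Consider a sample of size $n+1$, where $n\in[M,2M]$. With high probability:

- each block $g$ contains $k_g\in[1,m]$ drivers;
- all the values $t$ are at least $M^{-13}$ apart;
- there are more than $\alpha(n+1)$ points of each kind.

Let $E_g$ map values at the nodes $t_1,\dots,t_{k_g}$ of block $g$ to their successive divided differences. Then $\|E_g\|\le mM^{13m}$. Let $\Phi_g$ be $E_g$ times the $k_g\times m$ Vandermonde matrix of these nodes. Its $(i,j)$ entry is zero for $j<i$. For $j\ge i$, it is the complete symmetric polynomial of degree $j-i$ in $t_1,\dots,t_i$, which is at most $(m\nu)^{j-i}$. In operator norm,

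$$
\Phi_g=[\,I\ \ 0\,]+O(m^2\nu).
$$

Put $p^{(g)}=\Phi_gp$ and $q^{(g)}=\Phi_gq$. Let $p^{(G+1)}=\mathbf 1$, indexed by the readers, and define

$$
B=\operatorname{diag}(E_1/\Gamma,\dots,E_G/\Gamma,I),\qquad \Omega=B(I+K)B^\top .
$$

The residual vector is $B^\top\Omega^{-1}By$, where $By=(p^{(1)},0,\dots,0)$. The matrix $\Omega$ is block tridiagonal, with

$$
\Omega_{gg}=I+O(m^2\nu),\qquad
\Omega_{g+1,g}=\nu p^{(g+1)}q^{(g)\top}\quad(g\le G),\qquad
\Omega_{G+1,G+1}=I+\mathbf 1\mathbf 1^\top .
$$

In particular, $\Omega\succeq I/2$. Block Gaussian elimination has pivots $\Lambda_1=\Omega_{11}$ and

$$
\Lambda_{g+1}=\Omega_{g+1,g+1}-\nu^2\big(q^{(g)\top}\Lambda_g^{-1}q^{(g)}\big)p^{(g+1)}p^{(g+1)\top}.
$$

By induction, $\Lambda_g=I+O(m^2\nu)$ for $g\le G$, and $\Lambda_{G+1}=I+c\mathbf 1\mathbf 1^\top$ for some $c\in[0,1]$. The readers' residual vector is therefore

$$
(-\nu)^G\prod_{g=1}^G\big(q^{(g)\top}\Lambda_g^{-1}p^{(g)}\big)\,\Lambda_{G+1}^{-1}\mathbf 1 .
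$$

The $g$th factor is $(-1)^{k_g}+O(m^3\nu)$. Since $G$ is even, every reader has a residual of sign $(-1)^{\sum_gk_g}$ and magnitude at least

$$
\varrho=(\nu/2)^G/(2M+2).
$$

Every driver has a residual of magnitude at most $4m^{3/2}M^{13m}/\Gamma$. This is at most $\varrho/4$ when $C_1$ is large enough.

Now add independent noise, uniform on $[0,\varrho/(16M+8)]$, to each label. This changes each residual by at most $\varrho/8$ and makes the residuals almost surely distinct.

*Coverage.* Call a point *missed* if it is not covered when the other $n$ points form the training set. Exactly $\lfloor\alpha(n+1)\rfloor$ points are missed. On the event above, all of them are readers if the number of drivers is even, and all are drivers if it is odd. Removing a missed point therefore always leaves an even number of drivers.

Let $\mathcal E$ be the event that $S_n$ contains an even number of drivers. By exchangeability,

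$$
\mathbb E[\operatorname{mis}(\alpha,S_n)\mathbb 1_{\mathcal E}]=\alpha-o(1).
$$

Since $\mathbb P[\mathcal E]=1/2$, the theorem follows. ∎

**Proof of Theorem 4.2.** Let $\mathbf X$ be the square training design, with smallest singular value $s_{\min}$. Edelman (1988) proved that, for every $t>0$,

$$
\mathbb P[\sqrt n\,s_{\min}\le t]\to1-e^{-t-t^2/2}. \tag{17}
$$

Let $c=\mathbf X^{-\top}X_{n+1}$, and let $z$ be the unit vector proportional to $(-c,1)$. It spans the null space of the augmented kernel matrix. The residual vector thus differs from $(z^\top y)z$ by at most $\lambda\|y\|/s_{\min}^2$ in norm.

The direction of $z$ is uniform, and $z^\top y$ is standard normal. With high probability, each of $|z_{n+1}|$, $|z^\top y|$ and $s_{\min}$ is at least $1/n$, while $\|y\|\le n$. The error is then at most $n^{-7}$. Every training point with $|c_i|\ge2$ consequently has a larger score than the test point.

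Let $g$ be standard normal, and choose $\beta>0$ with $\mathbb P[|g|>2\beta]>\alpha$. By rotational invariance, $c/\|c\|$ is uniform on the sphere. With high probability, more than $\alpha(n+1)$ of its coordinates exceed $2\beta/\sqrt n$ in magnitude. Outside an event of probability $o(1)$, miscoverage therefore implies $\|c\|<\sqrt n/\beta$.

Given $\mathbf X$, the norm $\|c\|$ stochastically dominates $|g|/s_{\min}$. On the event $\mathcal E=\{\sqrt n\,s_{\min}\le\alpha\beta/2\}$, we obtain

$$
\mathbb P[\|c\|<\sqrt n/\beta\mid S_n]\le\mathbb P[|g|<\alpha/2]\le\alpha/2 .
$$

Hence $\mathbb E(\alpha-\operatorname{mis})_+\ge\alpha\,\mathbb P[\mathcal E]/2-o(1)$, which is bounded away from zero by (17). The scores are almost surely distinct, so $\mathbb E[\operatorname{mis}]=\alpha-O(1/n)$. The same lower bound thus holds for $\mathbb E(\operatorname{mis}-\alpha)_+$. ∎

**Proof of Theorem 4.3.** We implement a modular-sum score, following the idea of Bian and Barber (2023), as a Lasso residual. Let $\nu=1/(4M+2)$. By rescaling the features, it suffices to treat $\lambda=1-\nu/2$ with $\|X\|_\infty\le1/M$.

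*Construction.* A point has label one and a uniform type $t\in\mathbb Z_m$, where $m=M^3$. For $U\subset\mathbb Z_m$, let

$$
\pi(U)=\frac1m\Big(\sum_{t\in U}t\bmod m\Big)\in[0,1).
$$

For every $U$ with $M+1\le|U|\le2M+1$, include the feature

$$
x_U(t)=
\begin{cases}
\big(1-\nu\,\pi(U\setminus\{t\})/10\big)/|U|,&t\in U,\\
-\nu,&t\notin U.
\end{cases}
$$

*The Lasso solution.* Suppose that the augmented sample has distinct types, forming the set $U$. Set all coefficients to zero except

$$
\beta_U=\frac{\sum_{t\in U}x_U(t)-\lambda}{\sum_{t\in U}x_U(t)^2}>0 .
$$

The residuals $R_t=1-\beta_Ux_U(t)$ lie in $[1-\nu,1]$ and satisfy $\sum_{t\in U}R_tx_U(t)=\lambda$. For $U'\ne U$, the correlation $\sum_{t\in U}R_tx_{U'}(t)$ is at least $-\nu|U|\ge-1/2>-\lambda$. It is also smaller than $\lambda$:

- if $U'\not\subset U$, it is at most $1-1/|U'|\le1-2\nu$;
- if $U'\subsetneq U$, it is at most $1-\nu(1-\nu)$.

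The optimality conditions hold, strictly for every other feature, so this solution is unique. The score of type $t$ is a strictly increasing function of $\pi(U\setminus\{t\})$.

*Coverage.* With high probability the training types are distinct, forming a set $U_0$. By the Dvoretzky–Kiefer–Wolfowitz inequality, with high probability every arc of $\mathbb Z_m$ also contains a fraction of them within $M^{-1/3}$ of its relative length.

For a new test type, the value determining its score is $\pi(U_0)$. The training types with smaller scores are exactly those in an arc of relative length $\pi(U_0)$. Thus

$$
V/n\ge\pi(U_0)-M^{-1/3}.
$$

Every new type is missed if $\pi(U_0)\ge1-\alpha+2M^{-1/3}$. The sum of the training types is uniform modulo $m$, so this happens with probability $\alpha-o(1)$. Finally, the test type is new with conditional probability at least $1-2/M^2$. ∎
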